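# MINIMAX RATES FOR THE CLOSEST ADDITIVE APPROXIMATION WHEN THE DESIGN DENSITY IS ROUGH

Claude

*Autonomous unpublished manuscript*

We determine, up to a logarithmic factor, the minimax $L_2$ risk for estimating the closest additive approximation to a regression function on $[0,1]^d$, for fixed $d\ge3$. The regression function has Hölder smoothness $\alpha$ and lies within distance $\delta$ of additivity. The design density has smoothness $\gamma\le\alpha$ and is bounded away from zero. There are $N$ i.i.d. design points, of which $n$ carry a response with bounded conditional variance. Although the target is defined by one- and two-dimensional marginals, the minimax exponent can depend on $d$. Take $\alpha=2$ and $\gamma=1$, the smoothness used by Mammen, Linton and Nielsen. For $N=n$, the rate $n^{-2/5}$ survives, up to logarithms, departures from additivity of size $n^{-1/15}$ if $d\le10$, but only of size $n^{-1/5}$ if $d\ge11$. For $\delta=1$, the threshold for recovering this rate is $N=n^{\max\{6/5,\,(d+10)/20,\,d/15\}}$. The lower bounds hold even if every $d-1$ of the covariates are known to be independent and uniform. The upper bounds use spectral estimates of subspaces determined by the design.

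*Key words and phrases.* Additive models, curse of dimensionality, minimax lower bounds, misspecification, smooth backfitting, spectral methods.

## 1. Introduction.

An additive fit is often used as a summary of a regression function $m$ that is not itself additive. Its target is then $\Pi_pm$, the projection of $m$ onto the additive functions in $L_2(p)$, where $p$ is the design density. Mammen, Linton and Nielsen (1999) introduced smooth backfitting to estimate this projection. For additive $m$ with two derivatives and $p$ with one, they obtained the rate $n^{-2/5}$ in every dimension. At the end of their Section 3 they conjectured that, without additivity, replacing $p$ by a kernel estimate $\hat p$ moves the projection by more than $O_P(n^{-2/5})$. They attributed this to the poor accuracy of the full-dimensional estimate $\hat p$.

Later work suggests that the dimension is harmless. Lu, Lundervold, Tjøstheim and Yao (2007) and Yu, Mammen and Park (2011) obtained one-dimensional rates for smooth backfitting without additivity. For spline estimates such results go back to Stone (1985); see also Huang (1998). These results require $\Pi_pm$ itself to be smooth. That property is not inherited from $m$, because the projection also picks up the roughness of $p$. The optimality theory of Horowitz, Klemelä and Mammen (2006) and Wahl (2014) assumes that the additive model is correct. So does that of Ferrere, Gamboa and Loubes (2026). They impose smoothness on density-weighted components and find that rough marginal densities lead to a slower, but still one-dimensional, exponent.

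In this paper we assume smoothness only of $m$ and $p$. To separate the roles of the two functions, we let the distance $\delta$ from additivity vary, and we allow $N\ge n$ design points with only $n$ responses. For i.i.d. data, $d\ge3$ and a density that is bounded below and no smoother than $m$, we find the minimax risk for all $n$, $N$ and $\delta$, up to a factor $(\log n)^5$. With two derivatives for $m$ and one for $p$, there are three conclusions.

1. The conjectured loss occurs, in $L_2$ norm, for a suitable fixed pair $(m,p)$. Indeed, every estimator fails to have a polynomial rate better than $n^{-1/3}$ for some such pair.
2. For $N=n$, the amount of nonadditivity compatible with the rate $n^{-2/5}$ drops from $n^{-1/15}$ to $n^{-1/5}$ between dimensions ten and eleven.
3. Additional design points restore the rate $n^{-2/5}$, although the target may have only one derivative. For $\delta=1$, the threshold is $N=n^{6/5}$ if $d\le14$, $N=n^{(d+10)/20}$ if $14\le d\le30$, and $N=n^{d/15}$ if $d\ge30$.

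The first conclusion is elementary. The other two show that the difficulty of learning the full-dimensional density limits every procedure. We know of no earlier lower bound for this problem whose exponent depends on $d$.

Design points without responses are known to improve the variance for best linear approximations; see Azriel, Brown, Sklar, Berk, Buja and Zhao (2022). They can improve rates when the smoothness of $m$ is tied to $p$ [Azizyan, Singh and Wasserman (2013)] or when surrogate responses are available [Su, Zhou and Huang (2026)]. We assume neither.

Several of our tools are borrowed. Mixtures over random local perturbations come from Birgé and Massart (1995). The use of common signs in two unknown functions follows Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). Products of estimates from independent samples are familiar from Robins, Li, Tchetgen and van der Vaart (2008). Recovering the column space of a very wide matrix from a debiased Gram matrix follows Florescu and Perkins (2016) and Cai, Li, Chi, Poor and Chen (2021). Matrix inversion by an iteration with independent batches appears in Agarwal, Bullins and Hazan (2017).

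Section 2 isolates the difficult part of the problem and treats the conjecture. Section 3 gives the lower bound and Section 4 the estimator. Section 5 evaluates the rate for $\alpha=2$ and $\gamma=1$. The proofs are collected in the Appendix.

## 2. A bilinear interpretation of the additive projection.

Let $d\ge3$, let $X$ have density $p$ on $[0,1]^d$, and put $m(x)=E(Y\mid X=x)$. Let $(X^i,Y^i)$ be independent copies of $(X,Y)$. We observe $X^1,\dots,X^N$ and $Y^1,\dots,Y^n$, where $N\ge n$. We write $x=(x_1,z)$. Norms and inner products of functions refer to Lebesgue measure unless stated otherwise.

Let $\mathcal H$ be the space of square integrable functions $f_1(x_1)+\dots+f_d(x_d)$. Denote the projections onto $\mathcal H$ in $L_2(p)$ and in Lebesgue $L_2$ by $\Pi_p$ and $\Pi$. Then $f=\Pi_pm$ is the solution in $\mathcal H$ of

$$
\Pi(pf)=\sum_{j=1}^d g_j-(d-1)\int g_1,\qquad g_j(x_j)=\int m(x)p(x)\,dx_{-j}.\tag{1}
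$$

The operator on the left involves only two-dimensional marginals of $p$. The difficulty lies in the functions $g_j$, which are bilinear in $m$ and $p$. Smoothing $Y$ against $X_j$ estimates $g_j$ directly, but makes no use of the smoothness of $m$. Multiplying estimates of $m$ and $p$ uses that smoothness, but requires work in $d$ dimensions.

The following examples show how roughness passes from $p$ to the target. Fix an infinitely differentiable $\varphi$, supported in $(0,1)$, with $|\varphi|\le1$, $\int\varphi=0$ and $\varphi=1$ on $[1/8,3/8]$. Put $\kappa=\int\varphi^2$. For $I=[t,t+b)$ let $\varphi_I(u)=\varphi((u-t)/b)$. For a cube $J$, let $\varphi_J$ be the product of these functions over its sides.

Call $1,1/2,1/4,\dots$ dyadic numbers, and take dyadic $b$ and $h\le b/8$. Let $I$ range over the dyadic intervals of length $b$, and $J$ over the $M=b^{1-d}$ dyadic cubes of side $b$ in $[0,1]^{d-1}$. For $I=[t,t+b)$, let $\mathcal K(I)$ consist of the $k=b/(4h)$ dyadic intervals of length $h$ in $[t+b/8,t+3b/8)$. For signs $v_{IJ}$ and $\xi_{KJ}$, and for $0<a\le1/2$, define

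$$
\begin{aligned}
m(x)&=\epsilon\sum_{I,J}v_{IJ}\,\varphi_I(x_1)\varphi_J(z),\\
p(x)&=1+a\sum_{I,J}\sum_{K\in\mathcal K(I)}\xi_{KJ}\,\varphi_K(x_1)\varphi_J(z).
\end{aligned}\tag{2}
$$

The function $p-1$ integrates to zero in each variable. Hence every $d-1$ covariates are independent and uniform, and $\Pi_pm$ equals the right-hand side of (1). Since $\varphi_I\varphi_K=\varphi_K$, we have $\int mp\,dx_1=0$. So $\int g_1=0$ and $g_j=0$ for $j\ge2$. Therefore

$$
\Pi_pm=\epsilon a\kappa^{d-1}\sum_I\sum_{K\in\mathcal K(I)}\theta_K\varphi_K(x_1),\qquad
\theta_K=\frac1M\sum_Jv_{IJ}\xi_{KJ}.\tag{3}
$$

The target oscillates on the scale $h$, although $m$ varies only on the scale $b$.

**THEOREM 1.** *Let $d\ge3$, $N=n$ and $m(x)=\prod_j\varphi(x_j)$. Let $Y-m(X)$ be standard normal and independent of $X$. For every sequence of estimators $\hat f_n$ there is a continuously differentiable density $p$, not depending on $n$, with $1/2\le p\le3/2$ and uniform $(d-1)$-dimensional marginals, such that $\|\hat f_n-\Pi_pm\|$ is not $O_P(n^{-\beta})$ for any $\beta>1/3$.*

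The estimators may use the function $m$. The theorem therefore applies to $\Pi_{\hat p}m$ and to the conditional expectation of a smooth backfitting estimate given the design. These are the two objects in the conjecture of Mammen, Linton and Nielsen (1999), and the example satisfies their conditions (B2′)–(B4′).

## 3. The lower bound.

For $s>0$, let $\ell$ be the largest integer strictly below $s$. Let $\Sigma(s,L)$ be the class of functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are Hölder continuous with exponent $s-\ell$ and constant $L$.

**ASSUMPTIONS.** We fix $d\ge3$, $0<\gamma\le\alpha$ and $L\ge2$. The number $\delta\in(0,1]$ may depend on the sample sizes.

(C1) $p\in\Sigma(\gamma,L)$ and $p\ge1/L$.

(C2) $m\in\Sigma(\alpha,L)$ and $\operatorname{var}(Y\mid X)\le1$.

(C3) $\int(m-\Pi_pm)^2p\le\delta^2$.

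Let $\mathcal R(n,N,\delta)=\inf_{\hat f}\sup E\|\hat f-\Pi_pm\|^2$, with the supremum over all distributions satisfying (C1)–(C3). Positive constants $c$ and $C$ depend only on $d,\alpha,\gamma,L$. Put

$$
\rho_0=n^{-2\alpha/(2\alpha+1)},\qquad \rho_1=\delta^2N^{-2\gamma/(2\gamma+1)},\qquad \delta_b=\min(\delta,b^\alpha).
$$

The part of the rate that depends on $d$ is described by

$$
S_1(b,h)=\min\Big\{h^{2\gamma},\frac1{N\sqrt{hb^d}}\Big\},\quad
S_2(b,h)=\frac{h^{2\gamma+1}}b,\quad
V(b,h)=\frac1{nh(1+Nb^d)}\tag{4}
$$

and

$$
\Psi_j=\sup_{0<h\le b\le1}\min\{\delta_b^2S_j(b,h),\,V(b,h)\},\qquad \Psi=\max(\Psi_1,\Psi_2).\tag{5}
$$

**THEOREM 2 (Lower bound).** *For all $N\ge n\ge1$ and $0<\delta\le1$,*

$$
\mathcal R(n,N,\delta)\ge c\,(\rho_0+\rho_1+\Psi).
$$

*This remains true if the errors are known to be standard normal and independent of $X$, the functions $m$ and $p$ are infinitely differentiable, and every $d-1$ covariates are known to be independent and uniform.*

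The terms $\Psi_1$ and $\Psi_2$ come from two priors on the family (2). Each is indexed by a sign vector $\omega=(\omega_K)$.

*Prior 1.* The $v_{IJ}$ are independent uniform signs, and $\xi_{KJ}=\omega_Kv_{IJ}$ for $K\in\mathcal K(I)$.

*Prior 2.* The $\xi_{KJ}$ are independent uniform signs. Given these, the $v_{IJ}$ are independent signs with means

$$
\frac12\sin\Big(k^{-1/2}\sum_{K\in\mathcal K(I)}\omega_K\xi_{KJ}\Big).\tag{6}
$$

Under Prior 1, the matrix $(\xi_{KJ})$ belonging to an interval $I$ has rank one. This gives the largest signal in (3). Its amplitude must be small enough that pairs of design points in a common cube do not reveal $\omega$, which explains the second entry of $S_1$. Under Prior 2, the design alone says nothing about $\omega$, however large $N$ is. The price is a factor of order $h/b$ in the squared signal, which explains $S_2$. In both cases $V$ is the squared signal level at which the responses become informative.

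## 4. Estimation with subspaces learned from the design.

Write $g_1=Am$, where $Af(x_1)=\int f(x_1,z)p(x_1,z)\,dz$. The operator $A$ sends the part of $m$ on scale $b$ to oscillations on finer scales $h$. These oscillations lie close to a subspace of small dimension that depends only on $p$. We estimate this subspace from the design points, and use the responses only to find coordinates in it.

### 4.1. *The estimator.*

Put $\lambda=\log n$ and $q=\lceil\alpha\rceil$. We keep at most $n^{\nu_0}$ design points, where the integer $\nu_0$ is fixed in the proof of Theorem 3. In this subsection, $N$ and $\Psi$ refer to the reduced sample. Split it into disjoint groups: $\mathcal L_1,\mathcal L_2$ with $\lfloor n/4\rfloor$ pairs each, and $\mathcal D_1,\dots,\mathcal D_5$ with $\lfloor N/10\rfloor$ design points each.

For dyadic $b$ and $h$ we use the following spaces.

- $\mathcal V_b$ consists of the functions that are polynomials of degree at most $q$ in each variable on each dyadic cube of side $b$. The $L_2(p)$ projection onto it is $E_b$. We put $m^{(b)}=E_bm-E_{2b}m$, with $E_2=0$.
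- $\mathcal U_h$ consists of the functions on $[0,1]$ that are polynomials of degree at most $2q$ on each dyadic interval of length $h$. The Lebesgue projection onto it is $F_h$. We put $D_h=F_h-F_{2h}$ and call its range $\mathcal W_h$.
- $\mathcal H_h$ consists of the additive functions with components in $\mathcal U_h$.

Let $h_0$ and $h_1$ be the largest dyadic numbers not exceeding $n^{-1/(2\alpha+1)}$ and $N^{-1/(2\gamma+1)}$, respectively. Then $h_1\le h_0$. Pairs $(b,h)$ will range over $h_1\le h<h_0\le b\le1$.

The *direct estimate* of the projection of $mp$ onto a space with orthonormal basis $(u_l)$ has as coefficients the averages of $Y^iu_l(X^i)$ over a group of pairs. For a space of functions of $x_1$, this projection is also that of $g_1$.

Define $G_h$ on $\mathcal H_h$ by $\langle u,G_hf\rangle=E\,u(X)f(X)$, and let $\hat G_h$ be its empirical version. Put $\hat G_h^-=\hat G_h^{-1}$ if the smallest eigenvalue of $\hat G_h$ is at least $1/(2L)$, and $\hat G_h^-=0$ otherwise.

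*Step 1: removal of an additive pilot.* Using $\mathcal L_1$, apply $\hat G_{h_0}^-$ to the direct estimate on $\mathcal H_{h_0}$. Project the result in $L_2$ onto the closed convex set $\mathcal H\cap\Sigma(\alpha,2dL)$, and call this projection $\bar f$. In the remaining steps, $Y$ and $m$ are replaced by $Y-\bar f(X)$ and $m-\bar f$.

*Step 2: subspaces.* For a dyadic interval $I$ of length $b$, let $\mathcal V_{b,I}$ and $\mathcal W_{h,I}$ consist of the functions in $\mathcal V_b$ and $\mathcal W_h$ that vanish for $x_1\notin I$. The second space has dimension $r=(2q+1)b/(2h)$. Let $e(x)$ and $w(x_1)$ be vectors of orthonormal bases of these two spaces, where $e$ consists of products of Legendre polynomials on single cubes. The restriction of $D_hA$ to $\mathcal V_{b,I}$ has the matrix

$$
B=E\,w(X_1)e(X)^T.
$$

Let $\hat B_j$ be the corresponding average over $\mathcal D_j$, $j=1,2,3$. Let $P$ project onto the eigenvectors of $\hat B_1\hat B_2^T+\hat B_2\hat B_1^T$ belonging to its $R$ largest eigenvalues, where

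$$
R=R_{b,h}=\min\{r,\lfloor\Psi/V(b,b)\rfloor\}.\tag{7}
$$

Denote the direct sums over $I$ of $B$, $\hat B_3$ and $P$ by $B_{b,h}$, $\hat B_{b,h}$ and $P_{b,h}$.

*Step 3: coarse scales of $m$.* Call $b$ *coarse* if $Nb^d\ge\lambda^2$, and *fine* otherwise. For coarse $b$, let $e$ now be the basis of all of $\mathcal V_b$. Let $\hat\beta$ be the average of $Ye(X)$ over $\mathcal L_2$. Take $l_0=\lceil L^2\lambda\rceil$ disjoint batches of size $\lfloor|\mathcal D_4|/l_0\rfloor$ from $\mathcal D_4$, and let $\hat\Gamma_l$ be the average of $e(X)e(X)^T$ over batch $l$. Iterate

$$
\mathbf c_0=0,\qquad \mathbf c_l=\mathbf c_{l-1}+L^{-1}(\hat\beta-\hat\Gamma_l\mathbf c_{l-1}).\tag{8}
$$

Put $\tilde m_b=e^T\mathbf c_{l_0}$ and $\hat m^{(b)}=\tilde m_b-\tilde m_{2b}$, with $\tilde m_2=0$.

*Step 4: the marginals.* Let $P_h$ project onto the sum of the ranges of $P_{b,h}$ over fine $b$. Let $\tilde g^{(h)}$ be the direct estimate of $D_hg_1$ from $\mathcal L_2$, and put

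$$
\hat g^{(h)}=P_h\tilde g^{(h)}+(1-P_h)\sum_{b\text{ coarse}}P_{b,h}\hat B_{b,h}\hat m^{(b)}.\tag{9}
$$

Let $\hat g_1$ be $\sum_h\hat g^{(h)}$ plus the direct estimate of $F_{h_0}g_1$ from $\mathcal L_2$. Define $\hat g_2,\dots,\hat g_d$ by exchanging coordinates.

*Step 5: the projection equations.* With $\hat G_{h_1}$ computed from $\mathcal D_5$, put

$$
\hat f=\bar f+\hat G_{h_1}^-\Big(\sum_j\hat g_j-(d-1)\int\hat g_1\Big).
$$

### 4.2. *The risk of the estimator.*

**THEOREM 3 (Upper bound).** *Suppose that (C1)–(C3) hold. For all $n\ge C$, $N\ge n$ and $0<\delta\le1$,*

$$
E\|\hat f-\Pi_pm\|^2\le C\rho_0+C(\log n)^5(\rho_1+\Psi).
$$

Thus $\rho_0+\rho_1+\Psi$ is the minimax risk up to a factor of order $(\log n)^5$. There is no logarithmic loss when $\rho_0$ dominates by a power of $n$. We do not know whether any logarithm is needed in the other cases. The estimator uses $\alpha,\gamma,L$ and $\delta$, and we do not study adaptation.

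## 5. Evaluation of the rate.

We now take $\alpha=2$ and $\gamma=1$. The lower bounds use infinitely differentiable functions, so the results are the same if the second derivatives of $m$ and the first derivatives of $p$ must be continuous. We write $\mathcal R\approx\rho$ for $c\rho\le\mathcal R\le C(\log n)^5\rho$ for large $n$. Since $\mathcal R$ is a squared error, the benchmark is $n^{-4/5}$.

The first result concerns the usual sampling scheme.

**THEOREM 4.** *Let $\alpha=2$, $\gamma=1$ and $d\ge3$. Then*

$$
\mathcal R(n,n,\delta)\approx n^{-4/5}+\delta^2n^{-2/3}+\Big(\frac{\min\{\delta,n^{-2/d}\}}n\Big)^{2/3}.
$$

*In particular, let $\delta=n^{-t}$. For $d\le10$, the risk is $n^{-4/5+o(1)}$ if and only if $t\ge1/15$. For $d\ge11$, this holds if and only if $t\ge1/5$.*

The second result gives the value of additional design points.

**THEOREM 5.** *Let $\alpha=2$, $\gamma=1$, $d\ge3$ and $N=\lceil n^\nu\rceil$ with $\nu\ge1$. Put*

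$$
s_1=\frac23\Big(1+\frac{2\nu}d\Big),\qquad s_2=\frac{2d-20+8\nu}{3d-20},\qquad s_3=\frac34\Big(1+\frac\nu d\Big).
$$

*Then $\mathcal R(n,N,1)\approx n^{-s}$, where*

$$
s=\begin{cases}\min\{4/5,\ 2\nu/3\},& d\le10,\\[2pt] \min\{4/5,\ 2\nu/3,\ \max(s_1,s_2),\ s_3\},& d\ge11.\end{cases}
$$

*Let $\nu^*=\max\{6/5,(d+10)/20,d/15\}$. If $\nu>\nu^*$, the risk has exact order $n^{-4/5}$. If $\nu<\nu^*$, then $s<4/5$.*

All five expressions are needed. For $d=60$, the exponent is successively $2\nu/3$, $s_1$, $s_2$, $s_3$ and $4/5$, with changes at $\nu=30/29$, $3/2$, $10/3$ and $4$. For fixed $\nu$, the exponent tends to $2/3$ as $d\to\infty$. In this sense the benefit of any fixed polynomial number of design points disappears in high dimensions.

## APPENDIX

We start with two standard facts. Lemma 1 then serves the lower bound, and Lemmas 2–5 the upper bound.

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is subadditive over products, and the total variation distance is at most $H$; see Tsybakov (2009), Section 2.4. For two densities $f_+$ and $f_-$,

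$$
\frac12\int\frac{(f_+-f_-)^2}{f_++f_-}\le H^2(f_+,f_-)\le\int\frac{(f_+-f_-)^2}{f_++f_-}.\tag{10}
$$

In particular, if $f_\pm=(1\pm T)\bar f$ with $\bar f=(f_++f_-)/2$, then $\int T^2\bar f\le H^2(f_+,f_-)$. We also use $H^2(N(\mu,1),N(-\mu,1))\le\mu^2$.

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm. Theorem 1.6 of Tropp (2012) concerns independent centered $d_1\times d_2$ matrices $Z_i$ with $\|Z_i\|\le K$ and $\|\sum EZ_iZ_i^T\|,\|\sum EZ_i^TZ_i\|\le\sigma^2$. It states that

$$
P\Big(\Big\|\sum Z_i\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{\sigma^2+Kt/3}\Big).
$$

Let $\bar Z$ be the average of $l$ copies of a matrix $Z$ with dimensions polynomial in $n$. Suppose that $\|Z\|\le K$ and $\|EZZ^T\|,\|EZ^TZ\|\le\sigma^2$. It follows that

$$
\|\bar Z-EZ\|\le C\lambda\,(\sigma/\sqrt l+K/l)\tag{11}
$$

*with high probability*. By this we mean outside an event whose probability is at most any prescribed fixed power of $1/n$.

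**LEMMA 1 (Neighboring mixtures).** *Let $P_\omega$ be the law of the data under (2), with independent standard normal errors, averaged over one of the two priors. If $\omega$ and $\omega'$ differ in one coordinate, then*

$$
H^2(P_\omega,P_{\omega'})\le\begin{cases}4a^2\epsilon^2/V(b,h)+8a^4N^2hb^d&\text{under Prior 1},\\[2pt] 2a^2\epsilon^2/\{kV(b,h)\}&\text{under Prior 2}.\end{cases}
$$

PROOF. Let the differing coordinate be $K\in\mathcal K(I)$. Partition each cube $I'\times J$ into the sets $K'\times J$, $K'\in\mathcal K(I')$, and a remainder. Under every density in (2), each of these cells has probability equal to its volume. We may therefore condition on the cell of every design point, and average the conditional squared Hellinger distances. Given this allocation, the data in different cubes are independent under $P_\omega$. Only the $M$ cubes $I\times J$ have a law that depends on $\omega_K$.

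Fix such a cube and drop $I,J$ from the subscripts. Let $s$ be the number of responses in the cube, $t$ the number of design points in $K\times J$, and $t'$ the number of its other design points. Since $K\times J$ has volume $h/M$,

$$
M\,E(ts)\le nh(1+Nb^d)=1/V(b,h),\qquad M\,E(tt')\le N^2hb^d.\tag{12}
$$

Given $\xi_K$, the $t$ points have law $(1+\xi_KW)\,d\bar F$, where $\bar F$ is the average of the two possible laws. Given $v$ and all locations, the responses likewise have law $(1+vT)\,d\bar G$. Here $T=\tanh(\sum\mu_iY^i)$, where $v\mu_i$ is the mean of $Y^i$. So $T$ is symmetrically distributed under $\bar G$. By (10) and subadditivity,

$$
\int W^2d\bar F\le2ta^2,\qquad \int T^2d\bar G\le s\epsilon^2.
$$

The second bound holds for all locations.

*Prior 1.* Given $v$, the other $t'$ points have law $(1+vU)\,d\bar F'$, with $\int U^2d\bar F'\le2t'a^2$. This law does not involve $\omega_K$. Relative to $d\bar F\,d\bar F'\,d\bar G$, the data in the cube have density

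$$
\frac12\sum_{v=\pm1}(1+v\omega_KW)(1+vU)(1+vT)=1+UT+\omega_KW(U+T).
$$

For $|U|,|T|<1$ we have

$$
\frac12\Big[\frac{(U+T)^2}{1+UT}+\frac{(U-T)^2}{1-UT}\Big]=\frac{U^2+T^2-2U^2T^2}{1-U^2T^2}\le U^2+T^2.
$$

By (10) and the symmetry of $T$, the squared Hellinger distance in the cube is at most

$$
2\int\frac{W^2(U+T)^2}{1+UT}\le2\int W^2(U^2+T^2)\le4ta^2(2t'a^2+s\epsilon^2).
$$

Now sum over $J$ and use (12).

*Prior 2.* The law of the locations does not depend on $\omega$. Given the locations, the $\xi_{K'}$ are independent with means $W_{K'}$, where $W_K=W$. Put $\vartheta=k^{-1/2}$. By (6), the conditional mean of $v$ is

$$
U_\omega=\frac12\operatorname{Im}\prod_{K'\in\mathcal K(I)}(\cos\vartheta+\mathrm i\,\omega_{K'}W_{K'}\sin\vartheta).
$$

Each factor has modulus at most one. Hence $|U_\omega|\le1/2$ and $|U_\omega-U_{\omega'}|\le\vartheta|W|$. The responses have conditional density $1+U_\omega T\ge1/2$ relative to $\bar G$. By (10), the squared Hellinger distance in the cube is at most $\vartheta^2\int W^2T^2\le2tsa^2\epsilon^2/k$. Apply (12) again. □

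In Lemmas 2–5 we assume (C1), $\operatorname{var}(Y\mid X)\le1$ and $C\le n\le N\le n^{\nu_0}$. The function $m$ is a fixed element of $\Sigma(\alpha,3dL)$, and $\Delta=\|m\|$. Taylor's theorem and the equivalence of the two $L_2$ norms give

$$
\|m-E_bm\|\le Cb^\alpha,\qquad \|m^{(b)}\|\le C\min(\Delta,b^\alpha).\tag{13}
$$

Since $E(Y^2\mid X)\le C$, a direct estimate on a space of dimension $l$ has mean squared error at most $Cl/n$.

**LEMMA 2 (Approximation).** *The matrices of Step 2 satisfy $\|B\|_{HS}\le Ch^\gamma$. Moreover,*

$$
\|(1-F_{h_1})Am\|+\inf_{f\in\mathcal H_{h_1}}\|\Pi_pm-f\|\le C(h_0^\alpha+\Delta h_1^\gamma).
$$

PROOF. Let $h'\le b$ be dyadic. On each dyadic interval of length $h'$, write $p=p^0+p^1$, where $p^0$ is a Taylor polynomial in $x_1$ of degree at most $q$ and $|p^1|\le Ch'^\gamma$. The part of $A$ defined by $p^0$ maps $\mathcal V_b$ into $\mathcal U_{h'}$.

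Take a product orthonormal basis $u_j(x_1)u_l'(z)$ of $\mathcal V_{b,I}$, with $0\le j\le q$. By Bessel's inequality,

$$
\sum_{j,l}\int u_j(x_1)^2\Big(\int p^1(x_1,z)u_l'(z)\,dz\Big)^2dx_1\le Ch'^{2\gamma}.
$$

So $(1-F_{h'})A$ has Hilbert–Schmidt norm at most $Ch'^\gamma$ on $\mathcal V_{b,I}$. Since $D_h=D_h(1-F_{2h})$, the choice $h'=2h$ proves the first claim.

Different intervals $I$ have orthogonal images, so the same bound holds for the operator norm on $\mathcal V_b$. Apply it to $E_{h_0}m$ with $b=h_0$ and $h'=h_1$, and use (13) and $\|A\|\le L$. This bounds $\|(1-F_{h_1})Am\|$.

Finally, write $\Pi_pm=\sum f_j$ with $\int f_j=0$ for $j\ge2$. The summands are orthogonal, so $\|f_j\|\le C\Delta$. With $p_1$ the density of $X_1$, the projection equations give

$$
f_1(x_1)=\int\Big[m(x)-\sum_{j\ge2}f_j(x_j)\Big]\frac{p(x)}{p_1(x_1)}\,dz.
$$

Replace $m$ by $E_{h_0}m$, which costs $Ch_0^\alpha$. Then replace $p/p_1\in\Sigma(\gamma,C)$ by its piecewise Taylor polynomial in $x_1$ on the scale $h_1$, which costs $C\Delta h_1^\gamma$. The result lies in $\mathcal U_{h_1}$. The other components are treated in the same way. □

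A function $f\in\mathcal V_{b,I}$ is a polynomial in $x_1$ on $I$, and so $\sup_{x_1}\int f(x_1,z)^2dz\le C\|f\|^2/b$. For every $u\in L_2[0,1]$ it follows that

$$
E\,u(X_1)^2f(X)^2\le Cb^{-1}\|u\|^2\|f\|^2.\tag{14}
$$

**LEMMA 3 (The estimated subspaces).** *In Step 2, for $0\le R<r$,*

$$
E\|(1-P)B\|^2\le C\lambda^2\Big[\frac{h^{2\gamma}}{R+1}+S_1(b,h)+h_1^{2\gamma}\Big].
$$

PROOF. Put $\eta_1=1/(Nh)\le Ch_1^{2\gamma}$ and $\eta_2=1/(N\sqrt{hb^d})$. If $\eta_2\ge h^{2\gamma}$, the claim follows from Lemma 2. So assume that $S_1(b,h)=\eta_2\le1$. Write $Z_j=\hat B_j-B$, and let $\operatorname{col}(T)$ be the largest Euclidean norm of a column of a matrix $T$.

We have $|w|^2\le C/h$. At each $x$, the vector $e(x)$ has a bounded number of nonzero entries, each at most $Cb^{-d/2}$ in absolute value. Let $T$ be a fixed matrix of the same size as $B$. Then

$$
\|w(Te)^T\|\le C(hb^d)^{-1/2}\operatorname{col}(T),\qquad \big\|E\,|w|^2\,Te(Te)^T\big\|\le C\|T\|^2/h.
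$$

By (14) and $r\le Cb/h$,

$$
\big\|E\,|Te|^2ww^T\big\|\le C\|T\|_{HS}^2/b\le C\|T\|^2/h.
$$

Thus (11) gives, with high probability,

$$
\|Z_jT^T\|\le C\lambda\{\sqrt{\eta_1}\,\|T\|+\eta_2\operatorname{col}(T)\}.\tag{15}
$$

Apply (11) also to $we^T$ and to each of its columns. With high probability,

$$
\|Z_2\|\le C\lambda\{\sqrt{\eta_1}+(Nb^d)^{-1/2}+\eta_2\},\qquad \operatorname{col}(Z_2)\le C\lambda(\sqrt{\eta_1}+\eta_2)\le C\lambda.
$$

Condition on $Z_2$ and take $T=Z_2$ in (15). Since $\sqrt{\eta_1}(Nb^d)^{-1/2}=\eta_2$, we obtain

$$
\|Z_1Z_2^T\|\le C\lambda^2(\eta_1+\eta_2).
$$

Next write $B=(BB^T)^{1/2}O$ with $\|O\|\le1$, and take $T=O$ in (15). For all unit vectors $u$ and $j=1,2$,

$$
|u^TZ_jB^Tu|\le C\lambda(\sqrt{\eta_1}+\eta_2)|B^Tu|\le\tfrac14|B^Tu|^2+C\lambda^2(\eta_1+\eta_2).
$$

Put $\hat Q=(\hat B_1\hat B_2^T+\hat B_2\hat B_1^T)/2$ and $\eta=C\lambda^2(\eta_1+\eta_2)$. We have shown that, with high probability,

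$$
\tfrac12BB^T-\eta\le\hat Q\le\tfrac32BB^T+\eta
$$

as quadratic forms. By the Courant–Fischer formula, the $(R+1)$th largest eigenvalue of $\hat Q$ is at most $\frac32\|B\|_{HS}^2/(R+1)+\eta$. Hence every unit vector with $Pu=0$ satisfies

$$
|B^Tu|^2\le2u^T\hat Qu+2\eta\le3\|B\|_{HS}^2/(R+1)+4\eta.
$$

Now use Lemma 2. The exceptional event can be given probability at most $1/N\le\eta_1$, and on it we use $\|B\|\le C$. □

**LEMMA 4 (Coarse scales).** *For coarse $b$ and every $u\in\mathcal V_b$,*

$$
E\langle u,\hat m^{(b)}-m^{(b)}\rangle^2\le C\lambda\|u\|^2/n.
$$

*Consequently, $E\|\hat m^{(b)}\|^2\le C\Delta^2+C\lambda/(nb^d)$.*

PROOF. It is enough to prove the first bound for $\tilde m_b-E_bm$ at every coarse scale. Put $\Gamma=Eee^T$, $\beta=EYe$ and $\Lambda=1-\Gamma/L$. Then $0\le\Lambda\le1-L^{-2}$, and $E_bm$ has the coefficient vector $\mathbf c^*=\Gamma^{-1}\beta$. From (8),

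$$
\mathbf c_l=(1-\Lambda^l)\Gamma^{-1}\hat\beta-L^{-1}\sum_{j\le l}\Lambda^{l-j}(\hat\Gamma_j-\Gamma)\mathbf c_{j-1}.\tag{16}
$$

The $j$th term of the sum is centered given $\hat\beta$ and the earlier batches. So all terms in (16) are uncorrelated, and $E\mathbf c_l=(1-\Lambda^l)\mathbf c^*$.

The matrix $\Gamma$ is block diagonal, with one block per cube. Since $m$ is bounded, each block of $\mathbf c^*$ has norm at most $Cb^{d/2}$. Hence $|e(x)^TE\mathbf c_l|\le C$. With $\sigma_l^2=\|\operatorname{cov}\mathbf c_l\|$, we get

$$
\sup_xE\{e(x)^T\mathbf c_l\}^2\le C(1+b^{-d}\sigma_l^2).
$$

Each batch has at least $cN/\lambda$ points. The covariance matrix of $(\hat\Gamma_j-\Gamma)\mathbf c_{j-1}$ therefore has norm at most $C\lambda N^{-1}(1+b^{-d}\sigma_{j-1}^2)$. Also $\|\operatorname{cov}\hat\beta\|\le C/n$. Summing the geometric series in (16) gives

$$
\sigma_l^2\le\frac Cn+\frac{C\lambda}N+\frac{C\lambda}{Nb^d}\max_{j<l}\sigma_j^2.
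$$

For coarse $b$ and large $n$, the last coefficient is at most $1/2$. Induction yields $\sigma_l^2\le C\lambda/n$. The bias after $l_0$ steps has norm $|\Lambda^{l_0}\mathbf c^*|\le C/n$. This proves the first claim. The second follows by summing over a basis and using (13). □

**LEMMA 5 (The projection equations).** *Let $h\in\{h_0,h_1\}$, and compute $\hat G_h$ from $l\le N$ design points, where $lh\ge c$. Let $g$ be the Lebesgue projection of $mp$ onto $\mathcal H_h$, and $f_h$ the $L_2(p)$ projection of $m$ onto $\mathcal H_h$. For any random $\hat g\in\mathcal H_h$,*

$$
E\|\hat G_h^-\hat g-f_h\|^2\le CE\|\hat g-g\|^2+C\lambda^2\Delta^2/(lh).
$$

PROOF. We have $G_hf_h=g$, $G_h\ge1/L$ and $\|f_h\|\le C\Delta$. We claim that

$$
\|\hat G_h^-\hat g-f_h\|\le2L\{\|\hat g-g\|+\|\hat G_h-G_h\|\,\|f_h\|\}.
$$

If the inverse is used, this follows from $\hat g-\hat G_hf_h=\hat g-g+(G_h-\hat G_h)f_h$. Otherwise it follows from $\|\hat G_h-G_h\|>1/(2L)$.

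The vector of an orthonormal basis of $\mathcal H_h$ has squared length at most $C/h$ everywhere. By (11), $\|\hat G_h-G_h\|^2\le C\lambda^2/(lh)$ with high probability. It is always at most $C/h^2$, so the first bound also holds in expectation. □

**PROOF OF THEOREM 1.** We use the infinite product argument for individual lower bounds; compare Györfi, Kohler, Krzyżak and Walk (2002), Chapter 3. For $l\ge4$ put $\tau_l=2^{-l^2}$, $a_l=\tau_l/l$ and $n_l=\tau_l^{-3}$. Let $\mathcal K_l$ consist of the dyadic intervals of length $\tau_l$ in $[1/4+2^{-l},1/4+2^{1-l})$. For independent uniform signs $\omega_K$, define

$$
p_\omega(x)=1+\sum_{l\ge4}a_l\sum_{K\in\mathcal K_l}\omega_K\varphi_K(x_1)\prod_{j\ge2}\varphi(x_j).
$$

The summands have disjoint supports, and those of level $l$ have first derivatives bounded by $C/l$. So $p_\omega$ is continuously differentiable. It has the stated bounds and marginals. As in (3),

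$$
\Pi_{p_\omega}m=\kappa^{d-1}\sum_la_l\sum_{K\in\mathcal K_l}\omega_K\varphi_K(x_1).
$$

At sample size $n_l$, changing one sign of level $l$ gives a squared Hellinger distance at most $2n_l\tau_la_l^2\le1/4$. So the event $\omega_K\langle\hat f_{n_l},\varphi_K\rangle\le0$ has probability at least $1/4$, averaged over $\omega$. With probability at least $1/8$, it therefore occurs for at least one eighth of the intervals in $\mathcal K_l$. In that case Bessel's inequality gives

$$
\|\hat f_{n_l}-\Pi_{p_\omega}m\|^2\ge c2^{-l}a_l^2=n_l^{-2/3-o(1)}.
$$

By Fatou's lemma for upper limits, there is one $\omega$ for which the probability of this inequality has upper limit at least $1/8$ as $l\to\infty$. □

**PROOF OF THEOREM 2.** For uniform $p$ and functions $m$ of $x_1$ alone, the problem is univariate Gaussian regression over a Hölder ball. Its minimax squared $L_2$ risk is at least $c\rho_0$ [Stone (1982); Györfi, Kohler, Krzyżak and Walk (2002), Theorem 3.2].

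For the other terms we use (2), which satisfies (C1)–(C3) when $\epsilon=c_0\delta_b$ and $a\le c_0h^\gamma$, with $c_0$ small. Given $\hat f$, put $\hat\theta_K=\langle\hat f,\varphi_K\rangle/(\epsilon a\kappa^dh)$. By (3) and Bessel's inequality,

$$
\|\hat f-\Pi_pm\|^2\ge\kappa^{2d-1}\epsilon^2a^2h\sum_K(\hat\theta_K-\theta_K)^2,\tag{17}
$$

and the sum has $1/(4h)$ terms. Suppose that neighboring laws satisfy $H^2\le1/4$. Since $(t-\mu)^2+(t+\mu)^2\ge2\mu^2$, Assouad's argument gives, for uniform $\omega$ and any $\mu>0$,

$$
E(\hat\theta_K-\mu\omega_K)^2\ge\mu^2/2.\tag{18}
$$

*The term $\rho_1$.* Take $b=1$, $v=1$ and $\xi_K=\omega_K$. Then $m$ is fixed, $\theta_K=\omega_K$ and $H^2\le2Nha^2$. Choose $h$ of order $N^{-1/(2\gamma+1)}$ and $a=ch^\gamma$. Then (17) and (18) give $\mathcal R\ge c\rho_1$.

Every pair in (5) is within a factor 16 of a dyadic pair with $h\le b/8$. Such a change affects $\delta_b$ and (4) only by bounded factors. It remains to consider these dyadic pairs.

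*The term $\Psi_1$.* Use Prior 1, for which $\theta_K=\omega_K$, and take $a^2=c\min\{S_1,V/\delta_b^2\}$. By Lemma 1, $H^2\le1/4$. Hence $\mathcal R\ge c\min\{\delta_b^2S_1,V\}$.

*The term $\Psi_2$.* Use Prior 2 with $a^2=c\min\{h^{2\gamma},kV/\delta_b^2\}$. Again $H^2\le1/4$. Given $\omega$, the variable $\theta_K$ is an average of $M$ independent signs, each with mean $\mu\omega_K$, where

$$
\mu=\tfrac12\sin(k^{-1/2})\cos^{k-1}(k^{-1/2})\ge\tfrac18k^{-1/2}.
$$

By (18), $E(\hat\theta_K-\theta_K)^2\ge\mu^2/4-1/M$. If $h\ge128b^d$, then $M\ge512k$ and this is at least $\mu^2/8$. In that case (17) gives

$$
\mathcal R\ge c\epsilon^2a^2/k\ge c\min\{\delta_b^2S_2,V\}.
$$

If $h<128b^d$, we show that this minimum is at most $C(\rho_0+\rho_1)$. This is clear when $b\le n^{-1/(2\alpha+1)}$ or $h\le N^{-1/(2\gamma+1)}$, because $S_2\le h^{2\gamma}$. In the remaining case,

$$
\delta_b^2S_2V\le\frac1{nb}\,\frac{\delta^2}{Nb^d}\le\frac{128}{nb}\,\frac{\delta^2}{Nh}\le128\rho_0\rho_1,
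$$

and the minimum of two numbers is at most their geometric mean. All distributions used have the additional properties stated in the theorem. □

**PROOF OF THEOREM 3.** We first choose $\nu_0$. Put $\tau=n^{-1/(2\alpha+1)}$. If $b\le\tau$ or $h\le\tau^{1+\alpha/\gamma}$, then $\delta_b^2S_j\le\tau^{2\gamma}\rho_0$. For all other pairs, $V\le N^{-1}\tau^{-d-1-\alpha/\gamma}$. So for a large fixed $\nu_0$, the choice $N=n^{\nu_0}$ gives $\lambda^5(\rho_1+\Psi)\le C\rho_0$. It is therefore enough to prove the theorem for $N\le n^{\nu_0}$.

*The pilot.* The function $\Pi m$ lies in $\mathcal H\cap\Sigma(\alpha,2dL)$, and $\|m-\Pi m\|\le C\delta$. Hence $\|f_{h_0}-\Pi m\|\le C(\delta+h_0^\alpha)$. Projection onto a closed convex set does not increase the distance to its elements. By Lemma 5,

$$
E\|m-\bar f\|^2\le C(\delta^2+\lambda^2\rho_0).
$$

Since $\Pi_p\bar f=\bar f$, we may from now on write $m$ for $m-\bar f$. Lemmas 2–5 apply conditionally on $\mathcal L_1$. Put $\rho_*=\rho_1+\Psi+\lambda^2h_0^{2\gamma}\rho_0$. By (13),

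$$
E\|m^{(b)}\|^2\le C(\delta_b^2+\lambda^2\rho_0),\qquad h_1^{2\gamma}E\Delta^2\le C\rho_*.\tag{19}
$$

*The part missed by the subspaces.* We show that

$$
E\|(1-P_{b,h})B_{b,h}m^{(b)}\|^2\le C\lambda^2\rho_*.\tag{20}
$$

The left-hand side vanishes if $R=r$. Otherwise put $h'=b/(R+1)$ and $h''=\min(h,h')$. Both are at least $ch$. By (7),

$$
V(b,h'')\ge V(b,h')=(R+1)V(b,b)>\Psi.
$$

Definition (5) now forces $\delta_b^2S_2(b,h')\le\Psi$ and $\delta_b^2S_1(b,h'')\le\Psi$. Consequently,

$$
\delta_b^2\Big[\frac{h^{2\gamma}}{R+1}+S_1(b,h)+h_1^{2\gamma}\Big]\le C(\Psi+\rho_1).
$$

The bracket is also at most $3h_0^{2\gamma}$. Apply Lemma 3 on each interval $I$, using that $P$ is independent of $\mathcal L_1$. Summing over $I$ and using (19) proves (20).

*Coarse scales.* The difference $P_{b,h}\hat B_{b,h}\hat m^{(b)}-B_{b,h}m^{(b)}$ equals

$$
-(1-P_{b,h})B_{b,h}m^{(b)}+P_{b,h}B_{b,h}(\hat m^{(b)}-m^{(b)})+P_{b,h}(\hat B_{b,h}-B_{b,h})\hat m^{(b)}.
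$$

The first term is covered by (20). By Lemmas 2 and 4, the second has mean square at most

$$
C\lambda n^{-1}\|B_{b,h}\|_{HS}^2\le C\lambda h^{2\gamma}/(nb)\le C\rho_*.
$$

For the third, condition on everything except $\mathcal D_3$. On each interval $I$, apply (14) to an orthonormal basis of the range of $P$. By Lemma 4, the mean square is at most

$$
\frac{CR}{Nb}E\|\hat m^{(b)}\|^2\le\frac{C\,E\Delta^2}{Nh}+C\lambda RV(b,b)\le C\lambda\rho_*.
$$

Here we used $R\le Cb/h$, $Nb^d\ge1$, (7) and (19). Altogether,

$$
E\|P_{b,h}\hat B_{b,h}\hat m^{(b)}-B_{b,h}m^{(b)}\|^2\le C\lambda^2\rho_*.\tag{21}
$$

*Fine scales.* The projection $P_h$ is independent of $\mathcal L_1$ and $\mathcal L_2$. For fine $b$ we have $1/(nb)\le(1+\lambda^2)V(b,b)$. There are $O(\lambda)$ scales, so

$$
E\|P_h(\tilde g^{(h)}-D_hg_1)\|^2\le C\sum_{b\text{ fine}}\frac{R_{b,h}}{nb}\le C\lambda^3\Psi.\tag{22}
$$

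*Summation.* We have $D_hg_1=\sum_bB_{b,h}m^{(b)}+D_hA(m-E_{h_0}m)$, and $(1-P_h)P_{b,h}=0$ for fine $b$. So (9) gives

$$
\begin{aligned}
\|\hat g^{(h)}-D_hg_1\|\le{}&\|P_h(\tilde g^{(h)}-D_hg_1)\|+\sum_{b\text{ coarse}}\|P_{b,h}\hat B_{b,h}\hat m^{(b)}-B_{b,h}m^{(b)}\|\\
&+\sum_{b\text{ fine}}\|(1-P_{b,h})B_{b,h}m^{(b)}\|+\|D_hA(m-E_{h_0}m)\|.
\end{aligned}
$$

By (20)–(22), its mean square is at most $C\lambda^4\rho_*+CE\|D_hA(m-E_{h_0}m)\|^2$. The $O(\lambda)$ spaces $\mathcal W_h$ are orthogonal, so by (13) the last terms sum to at most $C\rho_0$. The direct estimate of $F_{h_0}g_1$ contributes $C/(nh_0)\le C\rho_0$. Lemma 2 and (19) bound the omitted part $(1-F_{h_1})g_1$. Therefore

$$
E\|\hat g_1-g_1\|^2\le C\rho_0+C\lambda^5\rho_*,
$$

and the same holds for every coordinate.

The function $\hat g=\sum\hat g_j-(d-1)\int\hat g_1$ lies in $\mathcal H_{h_1}$ and estimates $\Pi(mp)$ with an error of this order. It is at least as close to the projection of $mp$ onto $\mathcal H_{h_1}$. Lemma 5 with $h=h_1$, together with (19), gives

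$$
E\|\hat G_{h_1}^-\hat g-f_{h_1}\|^2\le C\rho_0+C\lambda^5\rho_*.
$$

Finally, $f_{h_1}$ is the $L_2(p)$ projection of $\Pi_pm$ onto $\mathcal H_{h_1}$. By Lemma 2 and (19), $E\|f_{h_1}-\Pi_pm\|^2\le C(\rho_0+\rho_*)$. The theorem follows because $\lambda^7h_0^{2\gamma}$ is bounded. □

**PROOF OF THEOREM 4.** We have $S_j\le h^2$ and $b^2/(1+Nb^d)\le N^{-2/d}$. For every $N\ge n$, it follows that

$$
\Psi\le\sup_{b,h}(\delta_b^2h^2)^{1/3}V^{2/3}\le\Big(\frac{\min\{\delta,N^{-2/d}\}}n\Big)^{2/3}.\tag{23}
$$

Now let $N=n$ and $b^2=\min\{\delta,n^{-2/d}\}$. If $b^2\le n^{-1/5}$, the right-hand side is at most $n^{-4/5}$. Otherwise take $h=(nb^4)^{-1/3}$, so that $h\le n^{-1/5}\le b$. Since $nb^d\le1$,

$$
V\ge\frac1{2nh},\qquad \frac1{n\sqrt{hb^d}}\ge(nh)^{-1/2}\ge h^2.
$$

Hence $\delta_b^2S_1=b^4h^2=1/(nh)=(b^2/n)^{2/3}$, and (23) is attained up to a factor two. Theorems 2 and 3 give the displayed rate, from which the thresholds follow. □

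**PROOF OF THEOREM 5.** For $d\le10$, (23) gives $\Psi\le n^{-s_1}$. Here $s_1\ge4/5$, with strict inequality if $\nu>1$. This proves all claims in that case.

Let $d\ge11$. Write $b=n^{-x}$ and $h=n^{-y}$ with $0\le x\le y$, and put $u=1-y+(\nu-dx)_+$. Up to constant factors, $\Psi_j=n^{-t_j}$, where

$$
\begin{aligned}
t_1&=\inf_{x,y}\max\{4x+2y,\ \nu+(4-d/2)x-y/2,\ u\},\\
t_2&=\inf_{x,y}\max\{3x+3y,\ u\}.
\end{aligned}
$$

For $j=0,1,2$ we have $u\ge1-y+j(\nu/d-x)$. We bound each maximum from below by a weighted mean in which $x$ and $y$ cancel.

- Weights $(1,0,2)$, with $j=2$, give $t_1\ge s_1$.
- Weights $(d-8,8,2d-20)$, with $j=0$, give $t_1\ge s_2$.
- Weights $(1,3)$, with $j=1$, give $t_2\ge s_3$.

These bounds are attained whenever they affect the rate. If $s_3<4/5$, take $x=\nu/d$ and $y=1-s_3$. Then $x<1/15<y$, and both entries defining $t_2$ equal $s_3$.

If $s^*=\max(s_1,s_2)<4/5$, take $x=(3s^*-2)/4$ and $y=1-s^*$. Then $\nu/d\le x<1/10<y$. The first and third entries defining $t_1$ equal $s^*$. The mean with weights $(d-8,8,2d-20)$ equals $s_2\le s^*$, so the second entry is at most $s^*$. Thus $t_1=s^*$.

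Theorems 2 and 3 now give the formula for $s$. The quantities $2\nu/3$, $s_1$, $s_2$ and $s_3$ increase strictly in $\nu$. They reach $4/5$ at $\nu=6/5$, $d/10$, $(d+10)/20$ and $d/15$, respectively. Since $(d+10)/20<d/10$, the threshold is $\nu^*$. For $\nu>\nu^*$, the sum $\rho_1+\Psi$ is smaller than $n^{-4/5}$ by a power of $n$, which absorbs the logarithm in Theorem 3. □
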